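# A planar criterion for the hereditary solvability of quasimonotone equilibrium problems in separable spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Existence theorems for quasimonotone equilibrium problems require some continuity in the first variable, such as the upper sign property. We determine the exact requirement for bifunctions on convex subsets of Banach spaces which are continuous and semistrictly quasiconvex in the second variable. Such a problem is solvable on every separable weakly compact convex subset if and only if it is solvable on every compact convex subset of dimension at most two. This happens exactly when two explicit sign patterns are absent. As a consequence, upper sign continuity is necessary, and not only sufficient, for quasimonotone operators with weak\* compact convex values and without zeros on open convex subsets of separable spaces. Dimension two cannot be lowered, and the criterion fails on every nonseparable weakly compact convex set. For finite dimensional relaxed $\mu$-quasimonotone problems, convex and continuous in the second variable, planar solvability yields approximate solutions but, if $\mu>0$, not always exact ones.

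**Keywords** Equilibrium problems · Quasimonotonicity · Upper sign property · Dimension reduction · Baire category

**Mathematics Subject Classification** 90C33 · 49J40 · 47H05

## 1 Introduction

Let $K$ be a nonempty convex subset of a Banach space $\mathbb X$ and let $f:K\times K\to\mathbb R$ vanish on the diagonal. Following Blum and Oettli [6], the equilibrium problem on a convex set $C\subseteq K$ is

$$\text{find } \bar x\in C \text{ such that } f(\bar x,y)\ge 0\quad\text{for all } y\in C. \qquad \mathrm{EP}(f,C)$$

Its solution set is denoted by $S(f,C)$. Minimization problems, saddle point problems and variational inequalities all have this form.

When $f$ has some generalized monotonicity, existence is usually proved in two stages. Compactness first produces an element of the set of *local Minty solutions*

$$M_L(f,C)=\{x\in C:\ f(y,x)\le 0\text{ for all } y\in C \text{ near } x\}.$$

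A continuity assumption on the first variable then shows that this element belongs to $S(f,C)$.

The continuity assumption has been weakened repeatedly since the work of Hartman and Stampacchia [14]. Hadjisavvas [12] introduced upper sign continuity of operators, and Aussel and Hadjisavvas [3] proved that it suffices for quasimonotone variational inequalities. Versions for bifunctions followed in [5,11]. Castellani and Giuli [7] then isolated the *upper sign property* at $x$: for all $y\in K$ near $x$,

$$f((1-t)x+ty,x)\le 0\quad\forall t\in(0,1)\quad\Longrightarrow\quad f(x,y)\ge 0. \tag{1}$$

This property and its variants are standard assumptions in later work [2,8,9].

We ask where this sequence of improvements ends. The assumptions just mentioned pass to convex subsets, so they give *hereditary solvability*: there is a solution on every nonempty weakly compact convex subset of $K$. For the Minty problem the corresponding property is understood. It amounts to proper quasimonotonicity, by results of John [16] and of Bianchi and Pini [4]. We know of no comparable description for $\mathrm{EP}(f,C)$ itself.

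We give one for quasimonotone bifunctions which are regular in the second variable, a class containing those which are continuous and semistrictly quasiconvex in it. No continuity is assumed in the first variable. The main result, Theorem 3, states that an unsolvable problem on a separable weakly compact convex set always contains an unsolvable subproblem of dimension one or two. This subproblem comes from one of two sign patterns, which we call a *jump* and a *fan*. Their absence is therefore the weakest possible substitute for continuity in this class.

The usual second stage is not available, because a local Minty solution may now fail to be a solution. We replace it by a category argument. The same argument gives a converse to the existence theorems of [3,7]: on an open convex subset of a separable space, hereditary solvability forces the upper sign property outside the closure of $S(f,K)$.

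Section 2 contains the standing assumptions. Section 3 introduces jumps and fans and develops the category argument. Section 4 contains the characterization, examples delimiting it, and the relaxed $\mu$-quasimonotone case.

### 1.1 Notation

Unless we say otherwise, topological terms refer to the norm. We write $(a,b]=\{(1-t)a+tb:0<t\le1\}$, and similarly for the other segments. A *planar set* is a nonempty compact convex set of dimension at most two. We say that $f$ *passes the planar test* if $S(f,C)\neq\emptyset$ for every planar set $C\subseteq K$. The two level sets of $f(x,\cdot)$ are

$$R(x)=\{y\in K: f(x,y)\le0\},\qquad P(x)=\{y\in K:f(x,y)<0\}.$$

Thus $x\in R(x)\setminus P(x)$, and $x\in S(f,K)$ if and only if $P(x)=\emptyset$.

An *operator* is a map $T:K\rightrightarrows\mathbb X^*$ with nonempty, convex, weak\* compact values. We put $f_T(x,y)=\max_{x^*\in T(x)}\langle x^*,y-x\rangle$. Then $\mathrm{EP}(f_T,C)$ is the Stampacchia variational inequality for $T$ on $C$, and the upper sign property of $f_T$ is the upper sign continuity of $T$ [7, Sect. 1.1 and Example 3].

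## 2 Preliminaries: level sets and local Minty solutions

### 2.1 Generalized convexity

**Definition 1** The bifunction $f$ is *regular* if, for every $x\in K$,

- (A1) $R(x)$ is convex and closed in $K$;
- (A2) $P(x)$ is open in $K$;
- (A3) $(y_1,y_2]\subseteq P(x)$ whenever $y_1\in R(x)$ and $y_2\in P(x)$.

Condition (A3) comes from [11] and is condition (4) of [7]. All three conditions hold if each $f(x,\cdot)$ is continuous and semistrictly quasiconvex. In particular $f_T$ is regular for every operator $T$. Regularity is inherited by restrictions to convex subsets.

**Lemma 1** *Let $f$ be regular and $P(x)\ne\emptyset$. Then $P(x)$ is convex, it contains $(x,y]$ for each $y\in P(x)$, and*

$$\operatorname{int}R(x)\subseteq P(x)\subseteq R(x)\subseteq\operatorname{cl}P(x).$$

*Proof* Take $u\in\operatorname{int}R(x)$ and $p\in P(x)$. For small $\varepsilon>0$ the point $u'=u+\varepsilon(u-p)$ lies in $R(x)$, so $u\in(u',p]\subseteq P(x)$. The other assertions follow directly from (A3). □

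### 2.2 Generalized monotonicity

For $\mu\ge0$, the bifunction $f$ is *relaxed $\mu$-quasimonotone* [7] if, for all $x,y\in K$,

$$f(x,y)>0\quad\Longrightarrow\quad f(y,x)\le\mu\|x-y\|^2 .$$

For $\mu=0$ it is called *quasimonotone*. This means that $y\notin R(x)$ implies $x\in R(y)$.

The next lemma follows from [7, Theorem 3 and Corollary 2], which rest on a dichotomy found in [3]. We recall the argument.

**Lemma 2** *Let $f$ be regular and relaxed $\mu$-quasimonotone, and let $C\subseteq K$ be nonempty, convex and weakly compact. Suppose that $\mu=0$, or that $C$ is finite dimensional and each $f(x,\cdot)$ is continuous. Then there is $\bar x\in C$ such that $f(y,\bar x)\le\mu\|y-\bar x\|^2$ for all $y\in C$ near $\bar x$.*

*Proof* In both cases the sets $F(x)=\{y\in C:f(x,y)\le\mu\|x-y\|^2\}$, $x\in C$, are weakly compact. If $\operatorname{conv}\{x_1,\dots,x_m\}\subseteq\bigcup_iF(x_i)$ for all finite families in $C$, they have a common point by Fan's lemma [10], and we are done.

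Otherwise some $\bar x\in\operatorname{conv}\{x_1,\dots,x_m\}$ lies outside every $F(x_i)$, and so does every $y\in C$ near $\bar x$. For such $y$ we get $x_i\in R(y)$ for all $i$, whence $\bar x\in R(y)$. □

## 3 Jumps, fans and the upper sign property

### 3.1 The definition

**Definition 2** A *jump* of $f$ is a pair $(x,y)$ of points of $K$ such that $f(x,y)<0$ and

$$P(z)\cap[x,z)\ne\emptyset\quad\text{for all } z\in(x,y].$$

A *fan* of $f$ is a triple $(x,y_0,y_1)$ of affinely independent points of $K$ such that the points

$$z(s,\theta)=(1-s)x+s\big((1-\theta)y_0+\theta y_1\big),\qquad s\in(0,1],\ \theta\in[0,1],$$

all belong to $P(x)$ and satisfy

$$f\big(z(s,\theta),z(s',\theta')\big)<0\quad\text{whenever }\theta'<\theta .$$

In both cases $x$ is called the *apex*.

For a single-valued operator, a jump means that $\langle T(\cdot),y-x\rangle$ is negative at $x$ and positive on $(x,y]$. In a fan, the rays issuing from the apex are strictly ordered, and the apex is worse than all of them.

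**Lemma 3**

(a) *A bifunction with a jump or a fan does not pass the planar test.*

(b) *Let $f$ be regular and quasimonotone. Then $f(z,x)\le0$ and $f(x,z)<0$ for all points $z\in(x,y]$ of a jump, and for all points $z=z(s,\theta)$ of a fan with $\theta>0$. In particular the upper sign property fails at the apex.*

*Proof* (a) For a jump, $S(f,[x,y])=\emptyset$ by definition. For a fan consider

$$C=\{x+s(y_0-x)+w(y_1-y_0):\ s^2\le w\le s\}=\{x\}\cup\{z(s,\theta):0<s\le\theta\le1\}.$$

This is a planar set, and $x\notin S(f,C)$. No point $z(s,\theta)$ of $C$ is a solution either, because its strict level set contains $z(\theta/2,\theta/2)\in C$.

(b) The inequality $f(x,z)<0$ follows from the definition and Lemma 1. For a fan, let $s'\to0$ in $z(s',0)\in R(z(s,\theta))$ to get $x\in R(z(s,\theta))$.

For a jump, suppose that $x\notin R(z)$. By (A1) some $v\in(x,z)$ lies outside $R(z)$, so $z\in R(v)$. Since $P(v)$ meets $[x,v)$, condition (A3) gives $v\in P(v)$, which is absurd. □

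The operator on $[0,1]$ equal to $-1$ at $0$ and to $1$ elsewhere has a jump and no fan. The opposite situation also occurs.

*Example 1* Let $K=\{(s,w)\in\mathbb R^2:s^2\le w\le s\}$. Put $T(s,w)=(-w,s)$ away from the origin and $T(0)=(-1,0)$. This operator is monotone. For nonzero points $u=(s,s\theta)$ and $u'=(s',s'\theta')$ we have

$$f_T(u,u')=ss'(\theta'-\theta),\qquad f_T(u,0)=0,\qquad f_T(0,u)=-s.$$

On a polytope contained in $K$ and different from $\{0\}$, a nonzero vertex of least slope $\theta$ is a solution. So the problem is solvable on all polytopes, and there are no jumps. Nevertheless $S(f_T,K)=\emptyset$, since the slope has no minimum on $K\setminus\{0\}$.

The absence of jumps and fans is strictly weaker than the upper sign property.

*Example 2* (i) On $K=\mathbb R$ let $T(x)=-1$ for $x\le0$ and $T(x)=0$ for $x>0$. The right endpoint of any compact interval is a solution on that interval, but (1) fails at $0$.

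(ii) Let $K=\{(t,a,b):0\le t\le1,\ a^2\le b\le a\}$, and let $A$ be its edge $\{(t,0,0):0\le t\le1\}$. Put $T(t,a,b)=(-a,t,-1)$ away from the origin and $T(0)=(-1,0,-1)$. This operator is monotone and has no zeros, and (1) fails at $0$ along $A$.

Since $T$ is continuous elsewhere, a jump or a fan would have apex $0$. For $z=(t,a,b)$ we have $f_T(z,0)=b$, which is positive outside $A$. By Lemma 3(b) there is no fan, and a jump would lie in $A$. This too is impossible, since $f_T(z,\cdot)$ vanishes on $A$ for $z\in A\setminus\{0\}$.

### 3.2 Consequences of the absence of jumps and fans

In the next two lemmas $f$ is regular and quasimonotone, $0\in K$ and $r>0$. We set

$$G=\{z\in\operatorname{int}K:\ \|z\|<r,\ f(0,z)<0\},\qquad D=\{z\in G:\ f(tz,0)\le0\ \ \forall t\in(0,1]\}. \tag{2}$$

The set $G$ is open, and $tG\subseteq G$ for $t\in(0,1]$. Each point of $D$ violates (1) at the origin.

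**Lemma 4** *If $f$ has no jumps and $z\in D$, there is $y\in(0,z]$ such that $P(y)$ does not meet the ray $\{tz:t\ge0\}$.*

*Proof* Since $(0,z)$ is not a jump, some $y\in(0,z]$ satisfies $P(y)\cap[0,y)=\emptyset$. Moreover $0\in R(y)$. If $sy\in P(y)$ for some $s\ge1$, then (A3) would give $y\in P(y)$. □

The following lemma is the core of the paper. The points supplied by Lemma 4 may depend on $z$ in a completely irregular way. Quasimonotonicity nevertheless forces a uniform sign pattern on an open set.

**Lemma 5** *Let $\mathbb X$ be separable. Suppose that $G\cap S(f,K)=\emptyset$ and that $D$ is not meager in $\mathbb X$. Then $f$ has a jump or a fan.*

*Proof* Assume that there are no jumps.

*Step 1: a uniform choice.* For $z\in D$ let $y_z=t_zz$ be given by Lemma 4. As $y_z\in G$, the set $P(y_z)$ is nonempty. It is open in $K$, and $\operatorname{int}K$ is dense in $K$. So it contains a member of a fixed countable base of open balls of $\mathbb X$.

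Since $D$ is not meager, there are an open ball $B$ and a rational $\tau\in(0,1]$ such that

$$D_0=\{z\in D:\ B\subseteq P(y_z),\ t_z\ge\tau\}$$

is somewhere dense. Choose an open ball $U\subseteq G\cap\operatorname{cl}D_0$, and define

$$V=\bigcup_{0<t\le\tau}tU\subseteq G,\qquad W(u)=\{\alpha u+\beta b:\ \alpha,\beta>0,\ b\in B\}.$$

These sets are open, and $W(u)$ is invariant under multiplication by positive numbers.

*Step 2: if $u\in G$ and $0\in R(u)$, then*

$$V\cap W(u)\subseteq P(u). \tag{3}$$

Let $z=\alpha u+\beta b\in D_0\cap W(u)$. The point $z/(\alpha+\beta)$ belongs to $(u,b]$. It lies on the ray through $z$, hence outside $P(y_z)$. Since $b\in P(y_z)$, condition (A3) gives $u\notin R(y_z)$. By quasimonotonicity $y_z\in R(u)$, and by convexity $[0,\tau z]\subseteq R(u)$.

Every point of the open set $U\cap W(u)$ is a limit of such points $z$. Since $R(u)$ is closed in $K$, it contains $V\cap W(u)$. This set is open and $P(u)\neq\emptyset$, so (3) follows from Lemma 1.

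*Step 3: $0\in R(u)$ for every $u\in V$.* Write $u=tu_0$ with $u_0\in U$. The open set $U\cap W(u)$ contains $u_0+\varepsilon b$ for $b\in B$ and small $\varepsilon>0$. Hence it contains a point $z\in D_0$.

Suppose that $0\notin R(u)$. For sufficiently small $s>0$, the point $v=sz$ satisfies

$$v\in V,\qquad v\notin R(u),\qquad v=\alpha u+\beta b\ \text{ with } 0<\alpha\le1,\ \beta>0,\ b\in B.$$

By quasimonotonicity $u\in R(v)$. Also $0\in R(v)$, because $z\in D$. Therefore $\alpha u\in R(v)$.

Step 2 applies to $v$ and gives $v+\varepsilon b\in P(v)$ for small $\varepsilon>0$. But $v\in(\alpha u,v+\varepsilon b]$, so (A3) yields the contradiction $v\in P(v)$. Thus $0\in R(u)$, and (3) holds for all $u\in V$.

*Step 4: the fan.* Take $y_1\in\tau U$, $b\in B$ and $\varepsilon>0$ such that $y_0=y_1+\varepsilon b\in\tau U$. We have $y_1\ne0$ because $f(0,y_1)<0$. If $b$ were a multiple of $y_1$, we would have $y_1\in V\cap W(y_1)\subseteq P(y_1)$. Hence $0,y_0,y_1$ are affinely independent.

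The points $z(s,\theta)=s\big(y_1+(1-\theta)\varepsilon b\big)$ belong to $V\subseteq P(0)$. If $\theta'<\theta$, then

$$z(s',\theta')=\frac{s'}{s}\,z(s,\theta)+s'(\theta-\theta')\varepsilon b\in W(z(s,\theta)).$$

By (3), the triple $(0,y_0,y_1)$ is a fan. □

Our first application replaces the inclusion $M_L(f,K)\subseteq S(f,K)$ of [7, Theorem 1]. The set $K$ need not have interior points. We create them by means of a series over a dense sequence, a device familiar from the theory of inner points (cf. [13]).

**Theorem 1** *Let $K$ be closed and separable. Let $f$ be regular and quasimonotone, without jumps and fans. Then $M_L(f,K)\subseteq\operatorname{cl}S(f,K)$.*

*Proof* Suppose, after a translation, that $0\in M_L(f,K)\setminus\operatorname{cl}S(f,K)$. Let $(d_n)$ be dense in $K$. Choose $\lambda_n>0$ with $\sum\lambda_n\le1$ and $\sum\lambda_n\|d_n\|<\infty$. On the separable Banach space $c$ of convergent real sequences, with the supremum norm, define the bounded linear map

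$$\Lambda:c\to\mathbb X,\qquad \Lambda a=\sum_n\lambda_na_nd_n .$$

Put $\tilde K=\Lambda^{-1}(K)$ and $\tilde f(a,a')=f(\Lambda a,\Lambda a')$. The bifunction $\tilde f$ is regular and quasimonotone.

Since $K$ is closed and convex and contains $0$, the set $\tilde K$ contains every $a\in c$ with $0\le a_n\le1$ for all $n$. So it has nonempty interior. Moreover $\Lambda(\tilde K)$ contains every $d_n$. By (A2) it follows that $\Lambda$ maps $S(\tilde f,\tilde K)$ into $S(f,K)$.

Consequently there is $r>0$ such that every $a\in\tilde K$ with $\|a\|<r$ satisfies $\tilde f(a,0)\le0$ and $a\notin S(\tilde f,\tilde K)$. Form the sets (2) for $\tilde f$. Then $D=G$. The strict level set of $\tilde f(0,\cdot)$ is nonempty and relatively open, so it meets $\operatorname{int}\tilde K$, and scaling shows that $G\neq\emptyset$. By Baire's theorem and Lemma 5, $\tilde f$ has a jump or a fan.

Recall that $\tilde f(a,a')<0$ implies $\Lambda a\ne\Lambda a'$. Hence $\Lambda$ is injective on the line of a jump. It is also injective on the plane of a fan, since every direction in that plane joins two points $z(s,\theta)$ with different values of $\theta$. So the image under $\Lambda$ is a jump or a fan of $f$, a contradiction. □

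Example 2(i) shows that the closure is needed. In the second application, a single interior direction violating (1) produces a nonmeager set of such directions.

**Theorem 2** *Let $\mathbb X$ be separable. Let $f$ be regular and quasimonotone, without jumps and fans. Then (1) holds for all $x\in K\setminus\operatorname{cl}S(f,K)$ and all $y\in\operatorname{int}K$.*

*Proof* We may take $x=0$. Choose $r$ in (2) so that $G\cap S(f,K)=\emptyset$, and suppose that (1) fails for $y\in\operatorname{int}K$. Replacing $y$ by a small positive multiple, we may assume that $y\in D$.

Lemma 4, applied to $y/k$, gives $y_k\in(0,y/k]$ such that $P(y_k)$ misses the ray through $y$. The convex set $P(y_k)$ has nonempty interior, so a closed hyperplane separates it from this ray. The points $0$ and $y_k$ lie both on the ray and in $R(y_k)\subseteq\operatorname{cl}P(y_k)$. Hence there is $p_k\in\mathbb X^*\setminus\{0\}$ with

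$$\langle p_k,y\rangle=0,\qquad \langle p_k,u\rangle\le0\quad\text{for all }u\in R(y_k).$$

Consider the set

$$N=\{u\in\mathbb X:\ \langle p_k,u\rangle>0\text{ for infinitely many }k\}.$$

It is invariant under positive dilations and under translations along $y$. If $u\in N\cap K$, then $u\notin R(y_k)$, and so $y_k\in R(u)$, for infinitely many $k$. Since $y_k\to0$, we get $0\in R(u)$. This proves that $N\cap G\subseteq D$.

Now $\mathbb X=N\cup(-N)\cup\bigcup_k\ker p_k$, so $N$ is not meager, by Baire's theorem. For $u\in N$ and a large integer $m$ we have $y+u/m\in N\cap G$. Thus

$$N\subseteq\bigcup_{m\ge1}m(D-y),$$

and $D$ is not meager either. This contradicts Lemma 5. □

The two parts of Example 2 show that neither the restriction on $x$ nor the restriction on $y$ can be removed.

## 4 Existence results

### 4.1 The characterization

**Theorem 3** *Let $f$ be a regular quasimonotone bifunction on a convex subset $K$ of a Banach space. The following are equivalent:*

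(a) *$S(f,C)\ne\emptyset$ for every nonempty, separable, weakly compact convex set $C\subseteq K$;*

(b) *$f$ passes the planar test;*

(c) *$f$ has neither jumps nor fans.*

*Proof* Clearly (a) implies (b), and (b) implies (c) by Lemma 3. Assume (c) and let $C$ be as in (a). By Lemma 2, $M_L(f,C)\neq\emptyset$. Theorem 1, applied to the restriction of $f$ to $C\times C$, gives $S(f,C)\ne\emptyset$. □

Unbounded sets are handled by the coercivity condition of [5] and the usual truncation.

**Corollary 1** *Let $\mathbb X$ be separable and reflexive and let $K$ be closed. Let $f$ be regular and quasimonotone and pass the planar test. Suppose there is $\rho>0$ such that, for each $x\in K$ with $\|x\|>\rho$, some $y\in R(x)$ has $\|y\|<\|x\|$. Then $S(f,K)\neq\emptyset$.*

*Proof* Take $\rho'>\rho$ such that $C=\{u\in K:\|u\|\le\rho'\}$ is nonempty. By Theorem 3 there is $x\in S(f,C)$. Some $y\in R(x)$ has $\|y\|<\rho'$: take $y=x$ if $\|x\|<\rho'$, and use the assumption otherwise. If there were $p\in P(x)$, the segment $(y,p]\subseteq P(x)$ would meet $C$, which is impossible. □

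We now obtain the converse announced in the introduction.

**Corollary 2** *Let $K$ be an open convex subset of a separable Banach space.*

(a) *A regular quasimonotone bifunction with $S(f,K)=\emptyset$ is hereditarily solvable if and only if it has the upper sign property at every point.*

(b) *Let $T$ be a quasimonotone operator with $0\notin T(x)$ for all $x\in K$. Then $f_T$ is hereditarily solvable if and only if $T$ is upper sign continuous.*

(c) *If in (b) the space is $\mathbb R^n$ and $T$ is single-valued, both conditions are equivalent to the continuity of $T/\|T\|$.*

*Proof* Part (a) follows from Lemma 3(b) and Theorems 2 and 3. In (b), separating $0$ from $T(x)$ and using the openness of $K$, we get $S(f_T,K)=\emptyset$. So (a) applies.

For (c) use the Euclidean norm. Continuity of $T/\|T\|$ clearly implies (1). Conversely, suppose that $x_k\to x$ and $T(x_k)/\|T(x_k)\|\to p\ne e=T(x)/\|T(x)\|$. The vector $v=p-e$ satisfies $\langle p,v\rangle>0>\langle e,v\rangle$. For each small $t>0$ we have $f_T(x_k,x+tv)>0$ when $k$ is large. Hence $f_T(x+tv,x_k)\le0$, and in the limit $f_T(x+tv,x)\le0$. Since $f_T(x,x+tv)<0$, the upper sign property fails at $x$. □

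### 4.2 Sharpness of the assumptions

By Example 1, planar sets cannot be replaced in Theorem 3 by segments, or even by arbitrary polytopes. Separability is also necessary, for each individual feasible set.

**Theorem 4** *Let $K$ be a nonseparable weakly compact convex subset of a Banach space. There is a single-valued quasimonotone operator $T$ on $K$ such that $S(f_T,K)=\emptyset$, while $S(f_T,C)\neq\emptyset$ for every nonempty finite dimensional convex set $C\subseteq K$.*

*Proof* By the theorem of Amir and Lindenstrauss [1], the closed linear span of a weakly compact set admits an injective bounded linear map into some space $c_0(I)$. Extending its coordinates to $\mathbb X$, we get a family of functionals which separates the points of $K$. Only countably many of them are nonzero at any given point of $K$.

Uncountably many of these functionals are not identically zero on $K$. Otherwise $K$ would be compact and metrizable in the weak topology, hence weakly separable, and therefore separable. Select $\omega_1$ of them, say $(e_\alpha^*)_{\alpha<\omega_1}$. Changing signs, we may assume that each takes a negative value on $K$.

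For $x\in K$ let $\alpha(x)<\omega_1$ be the least ordinal such that $\langle e^*_\beta,x\rangle=0$ for all $\beta\ge\alpha(x)$. Put $T(x)=e^*_{\alpha(x)}$. Then $f_T(x,y)=\langle e^*_{\alpha(x)},y\rangle$, so $S(f_T,K)=\emptyset$. Moreover $f_T(x,y)=0$ whenever $\alpha(y)\le\alpha(x)$, so $T$ is quasimonotone.

Finally, choose in $C$ an affine basis of its affine hull. A basis point with the largest value of $\alpha$ maximizes $\alpha$ on $C$, and therefore belongs to $S(f_T,C)$. □

The openness assumption (A2) cannot be dropped either.

*Example 3* Let $K$ and $A$ be as in Example 2(ii). For $x=(t,a,b)$ and $x'=(t',a',b')$ put

$$g(x,x')=at'-ta'+b'-b.$$

Let $f=g$, except that $f(0,x')=-t'$ for $x'\in A$. Then $f(x,x')+f(x',x)\le0$, and (A1) and (A3) hold. However, $P(0)=A\setminus\{0\}$ is not open in $K$.

There is no solution on $K$. The origin is not one, and $f(x,0)=-b<0$ outside $A$. For $x=(t,0,0)$ with $t>0$ we have $f(x,(0,t/2,t^2/4))=-t^2/4$.

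Now let $C\subseteq K$ be planar. Since $g$ comes from an affine operator, $\mathrm{EP}(g,C)$ has a solution [14]. It also solves $\mathrm{EP}(f,C)$, unless $C$ contains a segment $[0,(\tau,0,0)]$ with $\tau>0$. In that case, as $\dim C\le2$, there is $\kappa>0$ such that $b=\kappa a$ on $C$. For $0<t\le\min\{\tau,\kappa\}$ and $x'\in C$ we get $f((t,0,0),x')=(\kappa-t)a'\ge0$. Thus $f$ passes the planar test.

### 4.3 Relaxed quasimonotone problems

For $\mu>0$ and in finite dimension, the planar test still gives approximate solutions.

**Theorem 5** *Let $\mu\ge0$. Let $f$ be relaxed $\mu$-quasimonotone, convex and continuous in its second variable, and suppose that it passes the planar test. Then for every nonempty, finite dimensional, compact convex set $C\subseteq K$ and every $\varepsilon>0$, there is $x\in C$ with $f(x,y)\ge-\varepsilon$ for all $y\in C$.*

*Proof* Suppose that the conclusion fails for $C$ and $\varepsilon$. We may assume that $K=C$, that the point given by Lemma 2 is the origin, and that $C$ spans $\mathbb X$. Enlarging $\mu$, we may take $\mathbb X$ Euclidean. The set $G$ in (2) is nonempty, and for small $r$ we have $f(u,0)\le\mu\|u\|^2$ on $G$.

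For $u\in G$, every subgradient of $f(u,\cdot)$ at $u$ has norm at least $\varepsilon/\operatorname{diam}C$. Let $Q(u)$ be the set of these subgradients divided by their norms, and put $\nu=\mu\operatorname{diam}C/\varepsilon$. For $u,v\in G$, $p\in Q(u)$ and $q\in Q(v)$, the subgradient inequality gives

$$\langle p,u\rangle\ge-\nu\|u\|^2, \tag{4}$$

$$\langle p,v-u\rangle>0\quad\Longrightarrow\quad\langle q,u-v\rangle\le\nu\|u-v\|^2. \tag{5}$$

If $u\in G$ solves the problem on a convex set containing $u'$, the directional derivative of $f(u,\cdot)$ at $u$ towards $u'$ is nonnegative. Hence

$$\langle p,u'-u\rangle\ge0\quad\text{for some }p\in Q(u). \tag{6}$$

*Step 1: segments.* For $z\in G$ choose $y_k\in S(f,[0,z/k])$. These points are nonzero, so they lie in $G$. By (4) and (6) there are $p_k\in Q(y_k)$ with

$$-\nu\|y_k\|^2\le\langle p_k,y_k\rangle\le0 .$$

Along a subsequence, $p_k$ tends to a unit vector $m_z$ with $\langle m_z,z\rangle=0$.

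Each $m_z$ is negative on some ball from a countable base. By Baire's theorem there are open balls $B$ and $U\subseteq G$ such that $U$ is contained in the closure of

$$D_0=\{z\in G:\ \langle m_z,b\rangle<0\ \ \forall b\in B\}.$$

Let $b_0$ and $w$ be the centers of $B$ and $U$.

*Step 2: parabolic segments.* Consider the planar sets

$$C_j=\{sw-tb_0:\ js^2\le t\le s/j\}.$$

Here $0\le s\le j^{-2}$, and for large $j$ the points with $s>0$ lie in $G$. Choose $u_j=s_jw-t_jb_0\in S(f,C_j)$. Then $s_j>0$, $u_j\to0$ and $u_j/s_j\to w$.

The point $u_j/2+(js_j^2/4)b_0$ belongs to $C_j$. By (6) and (4), some $q_j\in Q(u_j)$ satisfies

$$\frac{js_j^2}{4}\langle q_j,b_0\rangle\ge\frac12\langle q_j,u_j\rangle\ge-\frac\nu2\|u_j\|^2 .$$

Along a subsequence, $q_j$ tends to a unit vector $q$. The last inequality and (4) give

$$\langle q,b_0\rangle\ge0,\qquad\langle q,w\rangle\ge0. \tag{7}$$

*Step 3: comparison.* Let $z=w+\lambda b\in D_0$, with $\lambda>0$ and $b\in B$. Take the corresponding $y_k$ and $p_k$ from Step 1. Since $\langle m_z,w\rangle=-\lambda\langle m_z,b\rangle>0$, we have $\langle p_k,w\rangle>0$ for large $k$. For such a fixed $k$ and all large $j$,

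$$\langle p_k,u_j-y_k\rangle\ge\langle p_k,u_j\rangle>0 .$$

Apply (5) and let $j\to\infty$ to get $\langle q,y_k\rangle\le\nu\|y_k\|^2$. Dividing by $\|y_k\|$ and letting $k\to\infty$, we obtain $\langle q,z\rangle\le0$.

The set $\{w+\lambda b:\lambda>0,\ b\in B\}$ is open and $U\subseteq\operatorname{cl}D_0$. Hence $\langle q,w+\lambda b\rangle\le0$ for every $b\in B$ and all sufficiently small $\lambda>0$. By the second inequality in (7), $\langle q,\cdot\rangle\le0$ on $B$. As $B$ is open and $q\ne0$, this gives $\langle q,b_0\rangle<0$, contradicting the first inequality in (7). □

Exact solvability, on the contrary, cannot be tested in any lower dimension once $\mu>0$. The construction adapts the classical examples of functions which are continuous on lines but not continuous.

**Theorem 6** *For every $n\ge2$ and $\mu>0$ there is a single-valued, relaxed $\mu$-quasimonotone, upper sign continuous operator $T$ on $K=[0,1]^n$ such that $S(f_T,K)=\emptyset$, while $S(f_T,C)\ne\emptyset$ for every nonempty compact convex $C\subseteq K$ with $\dim C<n$.*

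*Proof* Write $x=(s,\xi)$ with $\xi\in[0,1]^{n-1}$. Put $\zeta=\xi-(s^2,\dots,s^n)$ and $\rho=s^{n+1}$, and define

$$F(x)=(\rho^2-\|\zeta\|^2,\ \rho\zeta).$$

This polynomial map vanishes in $K$ only at the origin. Let $L>0$ be a Lipschitz constant for $F$ on $K$. Put $T=(\mu/L)F$ away from the origin and $T(0)=-e_1$. Since $f_T(0,\cdot)\le0$ on $K$, we have

$$f_T(x,y)+f_T(y,x)\le\mu\|x-y\|^2 .$$

In particular $T$ is relaxed $\mu$-quasimonotone.

No point $x$ is a solution on $K$. Indeed $f_T(x,y)<0$ for the following choice of $y$:

- $y=(1,\xi)$ if $s=0$;
- $y=(s,s^2,\dots,s^n)$ if $s>0$ and $\zeta\ne0$;
- $y=(0,\xi)$ if $s>0$ and $\zeta=0$.

We claim that $T/\|T\|$ is continuous on $K\cap H$ for every affine hyperplane $H$. Only the origin needs attention, so let $H=\{x:\langle p,x\rangle=0\}$ with $\|p\|=1$. There is $\delta>0$ such that, for $x\in K\cap H$ near the origin,

$$\|\zeta\|\ge|p_1s+\dots+p_ns^n|\ge\delta s^n .$$

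Hence $\zeta\neq0$ if such an $x$ is nonzero, and $\rho/\|\zeta\|\to0$ as $x\to0$ in $K\cap H$. It follows that $F(x)/\|\zeta\|^2\to-e_1$, which proves the claim.

Every segment lies in a hyperplane, so $T$ is upper sign continuous. A continuous variational inequality on a nonempty compact convex subset of $\mathbb R^n$ has a solution [14]. Applied to $T/\|T\|$, this gives the last assertion. □

We close with a comparison with earlier results.

For regular bifunctions on separable sets, Theorem 3 contains every sufficient condition for hereditary solvability of quasimonotone problems, including those based on upper sign assumptions in [3,5,7,8,11]. Those earlier theorems do not require separability or (A2). Theorem 4 and Example 3 show that a planar criterion does require them.

The sufficiency statements in Corollary 2 are due to [3,7], and the passage to continuous directions in part (c) is in the spirit of [12]. To our knowledge the necessity statements are new. Earlier necessary and sufficient conditions are of a different kind. Those of Iusem and Sosa [15] are obtained under continuity assumptions, and Tian's [17] are recursive transfer conditions on the whole feasible set.

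Finally, Theorem 6 shows that for $\mu>0$ the $\mu$-upper sign property used in [7] cannot be replaced by the ordinary one, even on a square.

## References

1. Amir, D., Lindenstrauss, J.: The structure of weakly compact sets in Banach spaces. Ann. Math. **88**, 35–46 (1968)
2. Aussel, D., Cotrina, J., Iusem, A.N.: An existence result for quasi-equilibrium problems. J. Convex Anal. **24**, 55–66 (2017)
3. Aussel, D., Hadjisavvas, N.: On quasimonotone variational inequalities. J. Optim. Theory Appl. **121**, 445–450 (2004)
4. Bianchi, M., Pini, R.: A note on equilibrium problems with properly quasimonotone bifunctions. J. Glob. Optim. **20**, 67–76 (2001)
5. Bianchi, M., Pini, R.: Coercivity conditions for equilibrium problems. J. Optim. Theory Appl. **124**, 79–92 (2005)
6. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
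7. Castellani, M., Giuli, M.: Refinements of existence results for relaxed quasimonotone equilibrium problems. J. Glob. Optim. **57**, 1213–1227 (2013)
8. Cotrina, J., García, Y.: Existence results for equilibrium problem. arXiv:1701.00152 (2017)
9. Cotrina, J., Svensson, A.: Finite intersection property for bifunctions and existence for quasi-equilibrium problems. arXiv:2002.04769 (2020)
10. Fan, K.: A generalization of Tychonoff's fixed point theorem. Math. Ann. **142**, 305–310 (1961)
11. Farajzadeh, A.P., Zafarani, J.: Equilibrium problems and variational inequalities in topological vector spaces. Optimization **59**, 485–499 (2010)
12. Hadjisavvas, N.: Continuity and maximality properties of pseudomonotone operators. J. Convex Anal. **10**, 459–469 (2003)
13. Hadjisavvas, N., Schaible, S.: Quasimonotone variational inequalities in Banach spaces. J. Optim. Theory Appl. **90**, 95–111 (1996)
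14. Hartman, P., Stampacchia, G.: On some non-linear elliptic differential-functional equations. Acta Math. **115**, 271–310 (1966)
15. Iusem, A.N., Sosa, W.: New existence results for equilibrium problems. Nonlinear Anal. **52**, 621–635 (2003)
16. John, R.: A note on Minty variational inequalities and generalized monotonicity. In: Generalized Convexity and Generalized Monotonicity, Lecture Notes in Economics and Mathematical Systems, vol. 502, pp. 240–246. Springer, Berlin (2001)
17. Tian, G.: Full characterizations of minimax inequality, fixed point theorem, saddle point theorem, and KKM principle in arbitrary topological spaces. J. Fixed Point Theory Appl. **19**, 1679–1693 (2017)
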